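# Avalanches and models of learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian learner that chooses among nested parametric families and a learner with a field-theoretic smoothness prior approach a typical smooth density at the same rate, up to a logarithm. Can their learning curves still be told apart? We show that they can. A nested learner with $m$ active Fourier modes waits, and then switches on of order $m^{2/3}$ more at once. Its learning curve converges to a staircase whose steps are the shocks of Burgers turbulence, and these steps are fixed by the target rather than by the samples. The field-theoretic learner has no such steps. We prove this in the full nonlinear density model, for smoothness exponents $\eta>5/6$, which include the standard choice $\eta=1$.

## 1 Introduction

Learning is rarely as smooth as its averages. Individual animals in conditioning experiments often acquire a response within a few trials, and a gradual curve appears only when subjects are pooled (Gallistel et al., 2004). Artificial learners also improve in stages. A posterior can jump between competing solutions as data accumulate (Watanabe, 2009), and a network can acquire the features of a teacher in a sequence of sharp transitions (Nguyen and Barbier, 2026). It is less clear whether large stages can arise when the target is just a random function, and whether they then reveal anything about the learner.

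Nemenman (2005) asked how a learner's computation can be identified from its performance. That paper compared a *nested* machine, which averages over Fourier polynomials of all degrees, with the *quantum field theory* (QFT) machine of Bialek et al. (1996). On a target typical of the QFT prior, it argued, their learning curves differ only by a logarithm too weak to observe. It also remarked that the nested machine activates parameters abruptly when the target has finitely many modes. This suggests a question. *If the target has infinitely many modes, does the nested machine activate them one at a time, and does its learning curve become smooth?*

We find that the parameters are activated in avalanches of diverging size. Each avalanche makes a step in the learning curve, so one run on a stationary target can distinguish the two machines.

Convergence rates for nested priors are well studied (Scricciolo, 2006; Arbel et al., 2013). Rousseau and Szabó (2020) locate the posterior dimension within constant factors, for exponentially decaying priors on it. Closest in spirit is Maillard (2021), who approximates a cross-validation criterion at one sample size by a convex function plus a Brownian motion. There the squared coefficients of the target are assumed monotone, and the Brownian motion is sampling noise. We know of no earlier description of the Bayesian learning curve as a jump process in the sample size.

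The limit process itself is classical. It appears in cube root asymptotics (Chernoff, 1964; Groeneboom, 1989; Kim and Pollard, 1990), in Burgers turbulence (Frachebourg and Martin, 2000), and in pinned elastic systems, from which we borrow the word *avalanche* (Le Doussal and Wiese, 2009).

We first state and compare the results for the two machines, and then relate the steps to the fluctuations of the curve. Both theorems are proved in the Appendices.

## 2 The target and the learning curve

Let $x\in[0,1)$ and $z=e^{2\pi ix}$. For a real periodic function $h$, put $Q_h=e^h/\int e^h$. The target is $Q=Q_f$, where

$$f=2\,\mathrm{Re}\sum_{k\ge1}a\,k^{-\eta}g_kz^k,\qquad a^2=\ell^{1-2\eta}(2\pi)^{-2\eta},\tag{1}$$

and the $g_k$ are independent standard complex Gaussians, $E|g_k|^2=1$. This is the QFT prior with smoothness scale $\ell$ and smoothness exponent $\eta>1/2$.

Given $f$, the samples $x_1,x_2,\dots$ are independent with density $Q$. After $n$ of them a machine reports its posterior mean density $\hat Q_n$. Its *learning curve* is

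$$\Lambda_n=D_{\rm KL}(Q\,\|\,\hat Q_n).$$

We do not average this over targets or samples, and probabilities refer to both.

## 3 Two models of learning

### 3.1 Learning with nested families

The nested machine gives the degree $r\ge1$ a prior probability $\mathcal P(r)$. We assume only that $\mathcal P(r)\ge c\,r^{-\gamma}$ for some $c,\gamma>0$. Given $r$, its prior $\Pi_r$ is the law of

$$h=\sum_{k\le r}(\alpha_k^+\cos2\pi kx+\alpha_k^-\sin2\pi kx),\qquad \alpha_k^\pm\ \text{independent }\mathcal N(0,\sigma^2).$$

This is the Fourier model of Nemenman (2005) with $\beta=0$. The posterior of the degree is

$$\pi_n(r)\propto\mathcal P(r)Z_r,\qquad Z_r=\int\prod_{i\le n}\frac{Q_h(x_i)}{Q(x_i)}\,\Pi_r(dh).$$

Let $r_n^*$ be any maximizer of $\pi_n$.

For a large sample size $N$, define

$$\lambda=\log\frac{N\sigma^2}{2}+\int\log Q-1,\quad m=\Big(\frac{Na^2}{\lambda}\Big)^{1/2\eta},\quad \kappa=\int Q^2,\quad s=\Big(\frac{\kappa m^2}{\eta^2}\Big)^{1/3}.\tag{2}$$

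We follow the machine through the sample sizes $n(t)=\lfloor N(1+2\eta st/m)\rfloor$, and rescale its degree and its error:

$$U_N(t)=\frac{r^*_{n(t)}-m}{s},\qquad Y_N(t)=\frac{\bar\Lambda-\Lambda_{n(t)}}{\lambda s/N},\qquad \bar\Lambda=\frac mN\Big(\frac{\lambda}{2\eta-1}+1\Big).$$

Let $W$ be a standard two-sided Brownian motion, and let $V(t)$ be the largest maximizer of $W(y)-(y-t)^2$. Then $V(\cdot+b)-b$ has the law of $V$ for every $b$. Moreover, $V$ is a nondecreasing step function with finitely many jumps in each bounded interval (Groeneboom, 1989, 2011).

**Theorem 1.** *Let $\eta>5/6$. For each $N$ there is a copy $V_N$ of $V$, generated from the target and auxiliary randomness but not from the samples, such that for all $T,\delta>0$ the following hold with probability tending to one.*

1. *For every $|t|\le T$ at distance at least $\delta$ from the jumps of $V_N$,*
$$|U_N(t)-V_N(t)|<\delta\quad\text{and}\quad|Y_N(t)-V_N(t)|<\delta.$$
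2. *For every $|t|\le T$ there is a $t'$ with $|t'-t|<\delta$ and $|U_N(t)-V_N(t')|<\delta$.*

The first part says that the degree and the error follow the same staircase. Two independent runs on one target show the same steps. The second part says that the families between two levels are skipped. At a jump of size $\Delta V$, some *single observation* therefore raises $r^*$ by $(\Delta V+o(1))s$.

The proof rests on the following picture. Mode $j$ adds about $n|c_j|^2-\lambda$ to the log evidence, where $c_j$ is a coefficient of $f$ in a basis adapted to $Q$. The mean of this increment changes sign at $j=m$, which produces a parabola. Its fluctuations produce a random walk, and the two balance at $|r-m|\sim m^{2/3}$. New data tilt this rough landscape, and the posterior moves from one peak to another.

### 3.2 Learning with a field theory

The QFT machine uses Eq. (1) as its prior. Denote its learning curve by $\Lambda^{\rm QFT}_n$.

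**Theorem 2.** *Let $\eta>1/2$, $\delta>0$ and $M=N^{1/2\eta}$. With probability tending to one, for all $n,n'\in[N/2,2N]$,*

$$\Big|\log\frac{\Lambda_n^{\rm QFT}}{\Lambda_{n'}^{\rm QFT}}\Big|\le\Big|\log\frac n{n'}\Big|+N^\delta\big(M^{1/2-\eta}+M^{-1/2}\big).$$

For $\eta>5/6$ and small $\delta$, the last term is $o(s/m)$.

### 3.3 Comparing the curves

To leading order in probability, Theorem 1 gives

$$\Lambda_N\sim\frac1{2\pi(2\eta-1)}\Big(\frac{\log N}{N\ell}\Big)^{1-1/2\eta}.$$

This confirms the logarithm that Nemenman (2005, Appendix C) obtained heuristically, and supplies the constant.

At the next order the machines differ qualitatively. At each step, the nested $\log\Lambda_n$ falls by about $(2\eta-1)\Delta V\,s/m$ while $\log n$ changes by $o(s/m)$. Theorem 2 forbids this for the QFT machine.

The difference yields a test that needs no knowledge of $\ell$, $\sigma$ or $\mathcal P$. Record the error at

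$$n_i=\big\lfloor N\big(1+i\delta(N/\log N)^{-1/6\eta}\big)\big\rfloor,\qquad 0\le i\le\delta^{-2},$$

and call the machine nested if some log-log slope between consecutive points is below $-2$. For the QFT machine, all these slopes are at most $1+o(1)$ in modulus. For the nested machine, the first jump after $t=1$ produces a slope of order $-1/\delta$. Both error probabilities thus vanish as $N\to\infty$ and then $\delta\to0$.

## 4 Fluctuations and dissipation

The limiting staircase has mean square deviation $v=EV(0)^2\approx0.2636$ from its linear trend. Groeneboom (2011, Lemmas 2.3 and 2.4) proved that its jump rate is $8v$, and that $E\max_y[W(y)-y^2]=3v$. The same number $v$ controls the steps in which the error is lost.

**Proposition 3.** *We have $E\sum_{0<t\le1}\Delta V(t)=1$ and $E\sum_{0<t\le1}\Delta V(t)^3=4v$.*

If steps are weighted by the error they remove, their mean square height is therefore four times the variance of the curve. This fluctuation–dissipation relation has no free parameters. It is the familiar energy balance of Burgers shocks, and we include a proof for completeness.

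*Proof.* The first identity follows from $EV(t)=t$.

Let $\Phi(t)=\max_y[W(y)-y^2+2ty]$, so that $\Phi'=2V$. Let $C_c$ be the value at $0$ of the least concave majorant of $W(y)-cy^2$. Then $C_1=\min\Phi$, and

$$\Phi(0)-C_1=2\int_0^\infty V(t)_-\,dt+2\int_{-\infty}^0V(t)_+\,dt.$$

Since $V(t)$ has the law of $V(0)+t$, the right side has mean $v$. Hence $EC_1=2v$.

Let $[-y_1,y_2]$ be the interval crossed by $V$ when it jumps over $0$. The chord over this interval gives $C_c\ge C_1-(c-1)y_1y_2$ for all $c>0$. Brownian scaling gives $EC_c=c^{-1/3}EC_1$. Comparing derivatives at $c=1$, we get $Ey_1y_2=2v/3$. Finally, shift invariance gives

$$Ey_1y_2=E\sum_{0<t\le1}\int_0^{\Delta V(t)}y\,(\Delta V(t)-y)\,dy=\frac16E\sum_{0<t\le1}\Delta V(t)^3.\qquad\blacksquare$$

## 5 Discussion

Two machines with the same learning exponent can have curves of different shapes. The relative height of the nested steps decays only as $m^{-1/3}$. For $\eta=1$, a nearly uniform target and $m=100$, the limiting formulas suggest avalanches of about ten modes, each removing about a tenth of the error. An experiment that looks for them should keep the target fixed, since different targets put the steps in different places.

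The results have three limitations. They are asymptotic, and the sampling noise in the landscape is smaller than the target's contribution only by a factor of order $(\log N)^{-1/2}$. We show that a step takes a vanishing fraction of a plateau, but do not determine its duration. Finally, Theorem 1 leaves $1/2<\eta\le5/6$ open, because there our bound on the nonlinear terms reaches the height of the peaks.

## Appendix A. The evidence for a Fourier family

### A.1 Conventions

Put

$$L=\log N,\quad M=N^{1/2\eta},\quad\epsilon=\sqrt{M/N}=M^{1/2-\eta},\quad\epsilon'=\epsilon+M^{-1/2},\quad\mathcal E=1+N\epsilon^4.$$

In Appendices A–C we assume $\eta>5/6$. Then, for some $\theta>0$ and large $N$,

$$\epsilon'\le M^{-1/3-\theta},\qquad\mathcal E\le M^{1/3-\theta}.\tag{3}$$

Throughout, $N/2\le n\le2N$. Unless stated otherwise, $r_0\le r\le r_1$, where $r_0=\lfloor M/L\rfloor$ and $r_1=\lceil ML\rceil$. This range contains $m\asymp ML^{-1/2\eta}$.

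We write $X\prec Y$, or $X=O_\prec(Y)$, if $P(|X|>N^\delta Y)\le N^{-D}$ for all $\delta,D>0$ and large $N$. Such bounds are uniform in $n$ and $r$, and hence simultaneous by a union bound. They follow from the corresponding bounds on all moment norms $[X]_q=(E|X|^q)^{1/q}$, conditional or not. We discard events of probability $O(N^{-D})$ for every $D$ without comment. A quantity is *negligible* if it is at most $\exp(-N^\theta)$ for some fixed $\theta>0$.

Besides the classical inequalities for sums and martingales, we use three standard facts.

* **(F1)** Let $X$ be a symmetric function of $n$ i.i.d. variables, and obtain $X'$ by resampling one of them. Then $[X-EX]_q\le C_q\sqrt n\,[X-X']_q$ for $q\ge2$. This follows from Burkholder's inequality for the Doob martingale.
* **(F2)** For a polynomial of fixed degree in Gaussian variables, $[X]_q\le C_q[X]_2$.
* **(F3)** Let $\mu$ have density $e^{-\varphi}$ on a convex set, with $\varphi''\ge cI$, and let $W_2$ be the Wasserstein distance. Then
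$$\frac c2W_2(\mu',\mu)^2\le D_{\rm KL}(\mu'\|\mu)\le\frac1{2c}\int\Big\|\nabla\log\frac{d\mu'}{d\mu}\Big\|^2d\mu'.$$
Under $\mu$, a 1-Lipschitz function exceeds its mean by $y$ with probability at most $e^{-cy^2/2}$. See Bobkov and Ledoux (2000).

### A.2 A basis adapted to the target

Let $k_0=\lfloor M/L^3\rfloor$, $F=\sum_{k\le k_0}ak^{-\eta}g_kz^k$ and $f_1=f-2\,\mathrm{Re}F$. Write $E_0$ for expectation given $F$, and $E_f$ for expectation given $f$.

By Fernique's theorem and Jensen's inequality, a fixed Hölder norm of each of $f,F,f_1$ has Gaussian tails, uniformly in $N$. Pointwise Gaussian bounds on a polynomially fine grid then give $\|f_1\|_\infty\prec\epsilon$.

Constants $C$ and $1/c$ may depend on the target, but are at most $\exp O(1+\|F\|_\infty)$. They are thus tight and $\prec1$, and may be taken to depend on $F$ alone.

We may assume $\|F\|_\infty\le L^{2/3}$. Define

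$$p=\rho\sum_{0\le j\le L}\frac{(-F)^j}{j!},\qquad Q_0=|p|^{-2},$$

where $\rho>0$ makes $\int Q_0=1$. On the closed unit disc, $p=\rho e^{-F}(1+O(N^{-D}))$ for every $D$. So $p$ has no zeros there, and $\int\log Q_0=-2\log\rho$. Also $\deg p<r_0$.

From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ on functions refer to $L^2(Q_0)$. We center $f,f_1,h$ to have $Q_0$-mean zero, which changes no density. Uniformly in $x$,

$$Q/Q_0=1+f_1+O(\|f_1\|_\infty^2+\epsilon^2).\tag{4}$$

In particular, variances under $Q$ and $Q_0$ agree up to a factor $1+O_\prec(\epsilon)$.

Let $H_r$ be the space of centered real trigonometric polynomials of degree at most $r$. Let $P_r$ be the orthogonal projection onto it, with kernel $\mathsf k_r$. On $H_r$ we have $\|u\|_\infty\le C\sqrt r\|u\|$, so $|\mathsf k_r|\le Cr$.

The weight $Q_0$ is of Bernstein–Szegő type (Szegő, 1939), so its orthogonal polynomials are explicit. Write $1/p=\sum_{i\ge0}b_iz^i$, and put $e_j=z^j\bar p$ for $j\ge r_0$. Then $\|e_j\|=1$ and $\langle z^k,e_j\rangle=\bar b_{k-j}$, which vanishes for $k<j$. Thus $e_j,\bar e_j$ form an orthonormal basis of the complexification of $H_j\ominus H_{j-1}$, and

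$$c_j:=\langle f,e_j\rangle=a\sum_{i\ge0}\bar b_i(j+i)^{-\eta}g_{j+i},\qquad\sum_i|b_i|^2=1.\tag{5}$$

For centered real $u$, the function $(I-P_r)u$ is twice the real part of $\bar p$ times the part of $u/\bar p$ with frequencies above $r$. The Riesz projection has norm $O(q)$ on $L^q$ for $q\ge2$. Nikolskii's inequality with $q=L$ therefore gives

$$\|P_ru\|_\infty\le CL\|u\|_\infty.\tag{6}$$

Finally, put $\nu(u)=n^{-1}\sum_{i\le n}u(x_i)-\int Qu$, and

$$\xi_j=\sqrt n\,\nu(\bar e_j),\quad\zeta_r(x)=\nu(\mathsf k_r(x,\cdot)),\quad f_r^\perp=(I-P_r)f_1,\quad w_r=\zeta_r-f_r^\perp.$$

Note that $f_r^\perp=(I-P_r)f$, and that $\nu(u)=\langle\zeta_r,u\rangle$ on $H_r$. The supremum of an element of $H_r$ is comparable to its maximum modulus on $10r$ equally spaced points. Bernstein's inequality and Eq. (6) then give

$$E_f\|w_r\|_\infty^q\prec\epsilon^q\quad\text{for every }q.\tag{7}$$

### A.3 Signal and noise

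For an interval of integers $I\subset(j_0,r_1]$, with $j_0\ge r_0$, put

$$\mathcal S_I=\sum_{j\in I}\big(|c_j|^2-E_0|c_j|^2\big),\qquad\mathcal N_I=\sum_{j\in I}\big(2\sqrt n\,\mathrm{Re}\,c_j\bar\xi_j+|\xi_j|^2-E_f|\xi_j|^2\big).$$

**Lemma 4.** *Conditionally on $F$, for $q\ge2$,*

$$[\mathcal S_I]_q\le C_qj_0^{-2\eta}|I|^{1/2},\qquad\big[\mathbf 1_{Q\le2Q_0}\max_n|\mathcal N_I|\big]_q\le C_q(1+\sqrt Nj_0^{-\eta})|I|^{1/2}.\tag{8}$$

*Moreover, $E_0|c_j|^2=a^2j^{-2\eta}(1+O_\prec(\epsilon'))$ and $E_f|\xi_j|^2=1+O_\prec(\epsilon)$ for all $j\ge r_0$, and*

$$\tfrac12\|f_r^\perp\|^2=\frac{a^2r^{1-2\eta}}{2\eta-1}+O_\prec(\epsilon^2\epsilon'),\qquad\tfrac12\|\zeta_r\|^2=\frac rn+O_\prec(\epsilon^2\epsilon').\tag{9}$$

*Proof.* Since $|(1/p)'|\le C|F'|$, Cauchy–Schwarz gives $\sum i|b_i|^2\le C\|F'\|\prec1+M^{3/2-\eta}$. With Eq. (5), this gives the mean of $|c_j|^2$. The mean of $|\xi_j|^2$ follows from Eq. (4).

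Given $F$, the vector $(c_j)_{j\in I}$ is complex Gaussian. Its covariance $\Sigma$ has norm at most $a^2j_0^{-2\eta}\|Q_0\|_\infty$. Hence

$$E_0\mathcal S_I^2=\mathrm{tr}\,\Sigma^2\le Cj_0^{-2\eta}\sum_{j\in I}j^{-2\eta},$$

and (F2) gives the first bound in Eq. (8). The same computation with $I=(r,\infty)$ gives the first formula in Eq. (9).

Now fix $f$ with $Q\le2Q_0$. Put $X_i=(\bar e_j(x_i)-\int Q\bar e_j)_{j\in I}$ and $\mathbf X_n=\sum_{i\le n}X_i$. Then $|X_i|\le C|I|^{1/2}\le C\sqrt N$, and $E_f|\langle d,X_i\rangle|^2\le2|d|^2$ for every vector $d$. By Rosenthal's inequality,

$$[\langle d,\mathbf X_n\rangle]_q\le C_q\sqrt N|d|.$$

Resampling $x_1$ changes $|\mathbf X_n|^2$ by $2\,\mathrm{Re}\langle X_1'-X_1,\mathbf X_n-X_1\rangle+|X_1'|^2-|X_1|^2$. The moment norms of this change are at most $C_q\sqrt{N|I|}$. So (F1) gives

$$\big[|\mathbf X_n|^2-E_f|\mathbf X_n|^2\big]_q\le C_qN|I|^{1/2}.$$

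Both bracketed quantities are martingales in $n$, so Doob's inequality extends the bounds to their maxima. Take $d=(c_j)_{j\in I}$ and average over $f_1$ to obtain the second bound in Eq. (8). Repeating the argument with an orthonormal basis of $H_r$ gives the second formula in Eq. (9). ∎

### A.4 Expansion of the evidence

Write $h=P_rf+\zeta_r+u$ with $u\in H_r$, and put $w=h-f=w_r+u$. Define

$$K(w)=\log\int Qe^w-\int Qw,\qquad R(w)=K(w)-\tfrac12\|w\|^2.$$

The log likelihood ratio is exactly

$$n\nu(w)-nK(w)=G_r-\tfrac n2\|u\|^2-nR(w),\tag{10}$$

where

$$G_r=\tfrac n2\|\zeta_r\|^2-\tfrac n2\|f_r^\perp\|^2-n\nu(f_r^\perp),\qquad G_r-G_{r-1}=|\sqrt n\,c_r+\xi_r|^2.\tag{11}$$

Let $\mu$ be the posterior of $u$ within family $r$, and let $B=\{u\in H_r:\|u\|_\infty\le1\}$. A subscript $B$ denotes conditioning on $B$. Put $\tilde Q_r=\int Q_h\,d\mu_B$.

**Proposition 5.** *Let $\lambda_n=\log(n\sigma^2/2\rho^2)$. There is a quantity $\mathcal A$, independent of $n$ and $r$, with $|\mathcal A|\le Cr_0$ and*

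$$\log Z_r=\mathcal A+G_r-r\lambda_n+O_\prec(\mathcal E).\tag{12}$$

*Moreover, $\mu(B^c)$ is negligible, $c\le\tilde Q_r/Q\le C$, and $\|\tilde Q_r/Q-1-w_r\|\prec\epsilon^2$.*

For $\eta<1$ the dimension exceeds $\sqrt n$, a regime treated for general Laplace integrals by Katsevich and Katsevich (2026). We argue directly, using the randomness of the target to cancel the cubic term. The logarithmic Sobolev inequality was used to control Laplace approximations by Kasprzak et al. (2025).

*Proof. Step 1: the Gaussian factor.* The prior density on the Euclidean space $H_r$ is $D_r\exp(-\sigma^{-2}\mathrm{Var}_{dx}h)$, and $|\log D_{r_0}|\le Cr_0$ by equivalence of norms. The function $2\,\mathrm{Re}(\alpha e_r)$ has norm $\sqrt2|\alpha|$, while its top pair of cosine and sine coefficients has length $2\rho|\alpha|$. The change of basis is block triangular, so $D_r/D_{r-1}=\rho^2/\pi\sigma^2$. By Eq. (10),

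$$Z_r=e^{\mathcal A+G_r-r\lambda_n}\int e^{-\Psi}d\mu^0,\qquad\Psi(u)=nR(w)+\sigma^{-2}\mathrm{Var}_{dx}h,$$

where $\mu^0=\mathcal N(0,I/n)$ on $H_r$. As in Eq. (7), $\int\|u\|_\infty^qd\mu^0\prec\epsilon^q$ for every $q$. Hence $\mu^0(B/4)=1-O(N^{-D})$ for every $D$.

For $u\in B$, put $\omega=\|w\|_\infty+\|f_1\|_\infty+\epsilon$. Taylor's formula and Eq. (4) give

$$\|\nabla R(w)\|\le C\omega^2,\qquad R(w)=R_3(w)+O(\omega^4),\qquad R_3(w)=\int Q_0\big(\tfrac12f_1w^2+\tfrac16w^3\big).\tag{13}$$

*Step 2: the cubic term.* Let $\beta(x)=\mathsf k_r(x,x)/n\prec\epsilon^2$. Then

$$\Theta:=\int R_3(w_r+u)\,d\mu^0=R_3(w_r)+\tfrac12\int Q_0\,\beta\,(f_1+w_r).$$

The gradient of $\Theta$ in $\zeta_r$ is $P_r(f_1w_r+w_r^2/2+\beta/2)$. By Eqs. (6) and (7), its supremum has conditional moment norms $\prec\epsilon^2$. Resampling $x_1$ changes $\zeta_r$ by $[\mathsf k_r(\cdot,x_1')-\mathsf k_r(\cdot,x_1)]/n$. Integrating the gradient along this change and using the reproducing property, we see that $\Theta$ changes by $O_\prec(\epsilon^2/N)$ in every moment norm. So (F1) gives $\Theta-E_f\Theta\prec\epsilon^2N^{-1/2}$.

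Pointwise, $E_f\zeta_r=0$, $E_f\zeta_r^2=\beta(1+O_\prec(\epsilon))$ and $|E_f\zeta_r^3|\le Cr^2/n^2$. Therefore

$$E_f\Theta=R_3(-f_r^\perp)+\int Q_0\,\beta\,(f_1-f_r^\perp)+O_\prec(\epsilon^4).$$

Given $F$, the explicit part is an odd cubic polynomial in $f_1$, so it has mean zero. Its gradient in $L^2(Q_0)$ has root mean square norm $\prec\epsilon^2$. The covariance of $f_1$ has operator norm at most $Ck_0^{-2\eta}\prec1/N$. By the Gaussian Poincaré inequality and (F2), this part is also $\prec\epsilon^2N^{-1/2}$. Since $\sqrt N\epsilon^2\le\mathcal E$, and the prior term in $\Psi$ is at most $C$ on $B$,

$$\int\Psi\,d\mu_B^0\prec\mathcal E.\tag{14}$$

*Step 3: the integral over $B$.* The Hessian of $K$ is the covariance under $Q_h$, and $Q_h\ge cQ_0$ on $B$. So (F3) applies to $\mu_B$ with constant $cn$. With Eq. (13), it gives

$$D_{\rm KL}(\mu^0_B\|\mu_B)\le\frac Cn\int\|\nabla\Psi\|^2d\mu_B^0\prec N\epsilon^4,\qquad W_2(\mu_B^0,\mu_B)\prec\epsilon^2.\tag{15}$$

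Together with Eq. (14), this yields

$$\log\int e^{-\Psi}d\mu_B^0=D_{\rm KL}(\mu_B^0\|\mu_B)-\int\Psi\,d\mu_B^0\prec\mathcal E.$$

*Step 4: the complement of $B$.* By Eq. (15), the $\mu_B$-mean distance from $u$ to $B/4$ is $\prec\epsilon^2$. Outside $B/2$ this distance is at least $c/\sqrt r$, which is larger by a power of $N$. By (F3), $\mu_B(B\setminus B/2)\le e^{-cn/r}$, which is negligible.

The full posterior $\mu$ is log-concave, so $y\mapsto\log\mu(yB)$ is concave by Prékopa's theorem. Extrapolating from $y=1/2$ and $y=1$ shows that $\mu(N^4B)/\mu(B)-1$ is negligible.

Outside $N^4B$, use Eq. (10) with the bounds $K\ge0$, $|\nu(w)|\le2\|w\|_\infty$, $|G_r|\le CN$ and $\mathrm{Var}_{dx}h\ge\|h\|_\infty^2/Cr$. They give

$$-\tfrac n2\|u\|^2-\Psi(u)\le-\|u\|_\infty^2/N\le-N^7/2-\|u\|^2/2N.$$

This region contributes at most $(nN)^re^{-N^7/2}$ to $\int e^{-\Psi}d\mu^0$. So $\mu(B^c)$ is negligible, and Eq. (12) follows.

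*Step 5: the posterior mean.* On $B$, the ratio $Q_h/Q$ is bounded above and below. It is Lipschitz in $u$ as a map into $L^2(Q_0)$, and it equals $1+w_r+u+O(\omega^2)$. Average it over the symmetric measure $\mu_B^0$, and pass to $\mu_B$ by Eq. (15). ∎

## Appendix B. Very small and very large families

Our prior on $r$ may have a long tail, so large families must be suppressed by their evidence alone, as Nemenman (2005) anticipated. We use a test in the manner of Schwartz (1965), together with a bound on the probability that a random polynomial has a spread-out density.

**Lemma 6.** *With probability tending to one, $\pi_n(r\notin[r_0,r_1])\le e^{-M}$ for all $n$.*

*Proof. A benchmark.* Hoeffding's inequality gives $n\nu(f_r^\perp)\prec\sqrt M$. By Eqs. (9), (11) and (12), the family $r=\lfloor m\rfloor$ satisfies

$$\log[\mathcal P(r)Z_r]\ge-CML^{1-1/2\eta}.\tag{16}$$

*Small families.* For $r\le r_0$, $\log Z_r$ is at most the maximum of Eq. (10) over $H_{r_0}$. That function is concave, is $cn$-strongly concave on $B$, and has gradient $\prec N\epsilon^2$ at $u=0$. Since $B$ contains a ball of radius $c/\sqrt{r_0}$, the maximum is attained inside $B$. It exceeds the value at $0$ by $O_\prec(N\epsilon^4)$. Hence, by Eq. (9),

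$$\log Z_r\le G_{r_0}+O_\prec(N\epsilon^3)\le-cML^{2\eta-1}.\tag{17}$$

*Large families.* Put $k=r_1$, and cut the circle into $J=\lceil kL\rceil$ equal cells. Call a cell *light* if its $Q_h$-mass is below $J^{-2}$. Call $h$ *flat* if at most $J/16$ cells are light. We claim that

$$\Pi_r(h\text{ is flat})\le2e^{-k}\quad\text{for every }r\ge k.\tag{18}$$

Write $h=u+\tilde h$, where $u$ contains the first $k$ modes, and condition on $\tilde h$. Except with probability $e^{-k}$, the squared coefficients of $u$ sum to at most $20\sigma^2k$. Let $\mathcal U$ be the set of such $u$ for which $h$ is flat. If it is nonempty, fix $u_0\in\mathcal U$.

For $u\in\mathcal U$, the difference $d=u-u_0$ has total variation $O(k^{3/2})$. Its oscillation is therefore $O(\sqrt k/L)$ on all but $J/16$ cells. On a cell that is light for neither function, the ratio of the two masses lies in $[J^{-2},J^2]$. This ratio equals $e^{d(y)-b}$ for some $y$ in the cell, where $b$ is the same for all cells. So $|d-b|=O(\sqrt k/L)$ on a set of measure at least $3/4$.

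For at least half of all shifts $y$, this set contains at least $k+1$ points of the grid $y+\mathbb Z/(2k+1)$ on the circle. Now fix $y$, and let $u$ have its prior law. After adding an independent $\mathcal N(0,\sigma^2/2)$ constant, its values on the grid are independent $\mathcal N(0,\sigma^2(k+\frac12))$ variables. The probability that some $k+1$ of the values of $d$ lie within $O(\sqrt k/L)$ of each other is thus at most $2^{2k+1}O(1/L)^k$. By Fubini's theorem, $\mathcal U$ has at most twice this probability, which proves Eq. (18).

Let $q_0=\min Q/16$. Let $\Omega_n$ be the event that every union of cells has empirical mass at least its $Q$-mass minus $q_0/2$. Given $f$, it fails with probability at most $2^Je^{-nq_0^2/2}$, which is negligible. If $h$ is not flat, its light cells have $Q$-mass at least $q_0$ and $Q_h$-mass at most $1/J$. Hoeffding's inequality then gives $Q_h^{\otimes n}(\Omega_n)\le e^{-nq_0^2/8}\le e^{-k}$. So, for $r\ge k$,

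$$E_f[\mathbf 1_{\Omega_n}Z_r]=\int Q_h^{\otimes n}(\Omega_n)\,\Pi_r(dh)\le3e^{-k}.$$

By Markov's inequality, $\sum_{r\ge r_1}\mathcal P(r)Z_r\le e^{-ML/2}$ for all $n$, with probability tending to one. Compare this bound and Eq. (17) with Eq. (16). The lemma follows because $1-1/2\eta<\min(1,2\eta-1)$. ∎

## Appendix C. The nested machine on QFT targets

We now prove Theorem 1. Replacing $Q$ by $Q_0$ in Eq. (2) changes $\lambda,m,s,\bar\Lambda$ by factors $1+O_\prec(\epsilon)$. By Eq. (3), this does not affect the statement. We make the replacement, so that these quantities depend only on $F$, and $\lambda=\lambda_N-1$.

*Step 1: the Brownian motion.* Let

$$S_N(y)=\frac N{\lambda\sqrt{\kappa s}}\sum_{m<j\le m+ys}\big(|c_j|^2-E_0|c_j|^2\big),$$

interpolated linearly, with the usual sign convention for $y<0$. We claim that $S_N$ converges in law to $W$, locally uniformly. Tightness follows from Eq. (8) with $q=4$.

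On a window $|j-m|\le As$, compare $\tilde c_j=\sqrt{N/\lambda}\,c_j$ with $c_j'=\sum_i\bar b_ig_{j+i}$. Both are images of $(g_k)$ under maps of norm at most $C$, and

$$E_0|\tilde c_j-c_j'|^2\le C\sum_i|b_i|^2(As+i)/m=o_P(1).$$

Their covariance matrices thus differ by $o_P(\sqrt s)$ in Hilbert–Schmidt norm. The covariance of $c'$ is the Toeplitz matrix of $Q_0$, which is within $o_P(\sqrt s)$ of that of $Q$.

Let $\chi$ be a compactly supported step function, and put $\chi_j=\chi((j-m)/s)$. The conditional variance of $s^{-1/2}\sum_j\chi_j|\tilde c_j|^2$ is therefore

$$\frac1s\sum_{j,k}\chi_j\chi_k\Big|\int Qz^{k-j}\Big|^2+o_P(1)=\kappa\int\chi^2+o_P(1),$$

by dominated convergence and Parseval's identity. Its cumulant of order $q\ge3$ is $(q-1)!\,s^{-q/2}$ times the trace of the $q$th power of a bounded matrix of size $O(s)$, and so tends to zero. This proves the claim.

Choose couplings of $S_N$ with Brownian motions $W_N$ such that $S_N-W_N\to0$ locally uniformly in probability. Generate $W_N$ from its conditional law given $S_N$, and define $V_N$ from it. No samples are used.

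*Step 2: the landscape.* By Lemma 4 and Eqs. (11) and (12), for $I=(r,r']$,

$$\log\frac{\pi_n(r')}{\pi_n(r)}=\sum_{j\in I}\big(na^2j^{-2\eta}+1-\lambda_n\big)+n\mathcal S_I+\mathcal N_I+O_\prec(\mathcal E+|I|\epsilon').\tag{19}$$

The prior $\mathcal P$ contributes $O(L)$, which is included in the error.

Let $n=n(t)=N(1+\tau)$ with $|t|\le T$. The drift summand in Eq. (19) is $\lambda[(1+\tau)(m/j)^{2\eta}-1]-\log(1+\tau)$. Since $\eta s^2/m=\sqrt{\kappa s}$, its sum from $m$ to $m+ys$ is $\lambda\sqrt{\kappa s}\,(2ty-y^2+o(1))$ for bounded $y$.

Apply Eq. (8) with $q=4$, and decompose intervals into dyadic ones. Over all $I\subset[m-d,m+d]$, with $d\le m/2$, the maxima of $n|\mathcal S_I|$ and $|\mathcal N_I|$ then have fourth moment norms at most $C\lambda\sqrt d$ and $C\sqrt{\lambda d}$, respectively. Since $\lambda\to\infty$, Eq. (3) gives

$$\frac1{\lambda\sqrt{\kappa s}}\log\frac{\pi_{n(t)}(\lfloor m+ys\rfloor)}{\pi_{n(t)}(\lfloor m\rfloor)}=W_N(y)-y^2+2ty+o_P(1),\tag{20}$$

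uniformly for $|t|\le T$ and $|y|\le A$.

Take $A$ large compared with $T$. For $As\le|r-m|\le m/2$, the drift from $m$ to $r$ is at most $-c\lambda(r-m)^2/m$, and it dominates the error in Eq. (19). On the shell $2^lAs\le|r-m|\le2^{l+1}As$, the random terms cancel half of this drift with conditional probability at most $C(2^lA)^{-6}$. For $|r-m|\ge m/2$, the drift is at most $-c\lambda m$ by concavity, and all other terms are $\prec M\epsilon'$.

Together with Lemma 6, this shows that $\pi_{n(t)}(|r-m|>As)$ is negligible for all $|t|\le T$. The probability of this event tends to one as $N\to\infty$ and then $A\to\infty$.

*Step 3: the selected family.* Almost surely there is no $t$ at which $W(y)-y^2+2ty$ has three maximizers. To see this, fix rationals $y_1<y_2<y_3<y_4$. The maximum over $[y_2,y_3]$ minus that over $(-\infty,y_1]$ is strictly increasing in $t$. It vanishes at a single $t$, determined by the increments of $W$ to the left of $y_3$. At this $t$, a further tie with the maximum over $[y_4,\infty)$ prescribes the value of the independent Gaussian $W(y_4)-W(y_3)$. It therefore has probability zero.

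The set $\mathcal G$ of pairs $(t,y)$ at which $y$ is a maximizer for $W_N$ is thus the closure of the graph of $V_N$. Consider the points of $[-T,T]\times[-A,A]$ at sup-distance at least $\delta$ from $\mathcal G$. By compactness, their deficit from the maximum is bounded below by a positive random variable whose law does not depend on $N$.

By Eq. (20) and Step 2, with probability tending to one, all but a negligible part of each $\pi_{n(t)}$ lies on degrees $r$ for which $(t,(r-m)/s)$ is within $\delta$ of $\mathcal G$. There are fewer than $N$ such degrees, so $r^*_{n(t)}$ is among them. This proves part 2, and the assertion about $U_N$ in part 1.

*Step 4: the learning curve.* Let $t$ be at distance at least $\delta$ from the jumps. Apply Step 3 with $\delta'=\delta/5$. Up to negligible mass, the posterior lies on $I=\{r:|r-m-sV_N(t)|<\delta's\}$ and, within each family, on $B$.

Let $\tilde Q$ and $\bar w$ be the resulting averages of $\tilde Q_r$ and $w_r$ over $r\in I$. Since $\tilde Q\ge cQ$, discarding a small posterior mass $\varepsilon$ changes the divergence from $Q$ by at most $C\varepsilon$. By Proposition 5, the function $\varrho=\tilde Q/Q-1$ is bounded, stays away from $-1$, and satisfies $\|\varrho-\bar w\|\prec\epsilon^2$. Also $\|\bar w\|_\infty\prec\epsilon$, so $\int|\varrho|^3\prec\epsilon^3$. Up to a negligible error, therefore,

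$$\Lambda_n=\int Q\,[\varrho-\log(1+\varrho)]=\tfrac12\|\bar w\|^2+O_\prec(\epsilon^3).$$

Let $r=\min I$. The coefficients of $\bar w$ and $w_r$ differ only along $e_j,\bar e_j$ with $j\in I$. There both have modulus at most $\max(|c_j|,|\xi_j|/\sqrt n)$. Taking differences in Eq. (9), we get

$$\tfrac12\big|\|\bar w\|^2-\|w_r\|^2\big|\le\sum_{j\in I}\big(|c_j|^2+|\xi_j|^2/n\big)\le3\delta'\lambda s/N.$$

Finally, $\zeta_r$ and $f_r^\perp$ are orthogonal, so Eqs. (3) and (9) give

$$\tfrac12\|w_r\|^2=\bar\Lambda-\lambda(r-m)/N+o_P(\lambda s/N).$$

Thus $|Y_N(t)-V_N(t)|\le4\delta'+o_P(1)$, uniformly over these $t$. ∎

## Appendix D. The QFT machine on QFT targets

We prove Theorem 2. Here $\eta>1/2$, and all operators act on the mean-zero functions in $L^2(dx)$. Let $\mathsf S$ be the prior covariance, with eigenvalues $a^2|k|^{-2\eta}$. Define $\mathsf J_h$ by $\langle u,\mathsf J_hu\rangle=\mathrm{Var}_{Q_h}u$. With $\mathrm{osc}=\max-\min$,

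$$\mathsf J_0=I,\qquad\mathsf J_h\le e^{\mathrm{osc}(h-h')}\mathsf J_{h'}.\tag{21}$$

The negative log posterior has Hessian $\mathsf H_h=\mathsf S^{-1}+n\mathsf J_h$.

Given the samples, $f$ is distributed according to the posterior. Write $E_n$ for this conditional expectation, and put $\bar f=E_nf$. The inequalities of Brascamp and Lieb (1976) and of Cramér and Rao give

$$\mathrm{Var}_nX\le E_n\Gamma(X),\qquad\mathrm{Cov}_nf\ge(E_n\mathsf H_f)^{-1},\tag{22}$$

where $\Gamma(X)=\langle\nabla X,\mathsf H_f^{-1}\nabla X\rangle$.

Both hold in our infinite-dimensional setting. For the first, condition on the modes above $k$ and let $k\to\infty$. The tail $\sigma$-field is trivial because the posterior is equivalent to the prior. For the second, integrate by parts along trigonometric polynomials.

Apply the first inequality to $(X-E_nX)^q$ for $q=1,2,4,\dots$. Hölder's inequality and induction give

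$$E_n(X-E_nX)^{2q}\le C_qE_n\Gamma(X)^q.\tag{23}$$

For $X=f(x)$, Eq. (21) gives

$$\Gamma(X)\le e^{\mathrm{osc}f}\sum_{k\ne0}\big(n+a^{-2}|k|^{2\eta}\big)^{-1}=O(e^{\mathrm{osc}f}\epsilon^2).$$

Averaging Eq. (23) over the samples returns the prior law of $f$, so $f(x)-\bar f(x)\prec\epsilon$. The Hölder norms of $f$ and, by Jensen's inequality, of $\bar f$ have Gaussian tails. A grid argument then shows that $\omega=\mathrm{osc}(f-\bar f)$ satisfies $\omega\prec\epsilon$ and $E_n[\omega^je^\omega]\prec\epsilon^j$ for each fixed $j$.

Define

$$\mathcal T_n(h)=\mathrm{tr}(\mathsf J_h\mathsf H_h^{-1})=\sum_k\frac1{n+1/\vartheta_k(h)},$$

where the $\vartheta_k(h)$ are the eigenvalues of $\mathsf S^{1/2}\mathsf J_h\mathsf S^{1/2}$. By Eq. (21) and the min-max principle, $\mathcal T_n(h)\le e^{\mathrm{osc}(h-h')}\mathcal T_n(h')$. Also $\mathcal T_n(0)\asymp\epsilon^2$.

Now take $X=\langle f-\bar f,\mathsf J_{\bar f}(f-\bar f)\rangle$. By Eqs. (21) and (22), $\mathrm{Cov}_nf$ is within a factor $E_ne^\omega$ of $\mathsf H_{\bar f}^{-1}$. Hence $E_nX=\mathcal T_n(f)(1+O_\prec(\epsilon))$. Further, $\Gamma(X)\le4e^\omega\omega^2/n$, so Eq. (23) gives $X-E_nX\prec\epsilon N^{-1/2}=\epsilon^2M^{-1/2}$.

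In the expansion of $Q_f$ around $\bar f$, the linear term has conditional mean zero. So $\hat Q_n=Q_{\bar f}(1+O_\prec(\epsilon^2))$ uniformly in $x$. Expanding the divergence to second order gives

$$\Lambda_n^{\rm QFT}=\tfrac12X+O_\prec(\epsilon^3)=\tfrac12\mathcal T_n(f)\big(1+O_\prec(\epsilon')\big).$$

For $n\le n'$, a comparison term by term shows that $1\le\mathcal T_n(f)/\mathcal T_{n'}(f)\le n'/n$. The theorem follows. ∎
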